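# Single-Input Laplacian Controllability of Hereditary Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold graphs form a hereditary class, that is, a class closed under vertex deletion, and arbitrarily large threshold graphs can be Laplacian controllable by one input. We determine all hereditary classes of simple graphs with this property: they are the classes of unbounded shrub-depth. Each such class contains arbitrarily large graphs controllable by one binary input attached to at most two vertices. In every other hereditary class, each $n$-vertex member needs at least $\varepsilon n^{\delta}$ controllers, attached to at least $\varepsilon n$ vertices, where $\varepsilon,\delta>0$ depend only on the class. No positive exponent works for all these classes. The controllable graphs are obtained from the flipped half graphs and flipped paths in Mählmann's characterization of shrub-depth. For flipped paths, controllability is certified by congruences modulo 2 and 4.

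## I. Introduction

When a network of agents follows the consensus policy, the number of external signals needed to steer it depends on the Laplacian eigenspaces of its graph. A nontrivial automorphism fixing the leaders rules out controllability [1], but sufficient conditions are harder to find, and much of the literature treats one family of graphs at a time. A path is controllable from an end vertex [2]. Aguilar and Gharesifard [3] showed that the single-input controllable threshold graphs are the connected antiregular graphs, and Hsu [4] determined the number of controllers needed by any connected threshold graph. Later work covers cographs [5] and chain graphs [6], [7].

Hsu [4] takes the path and the antiregular graph as the two reference designs for one input, and seeks further designs that respect constraints on the connections. The constructions in [4], [8], [9] start from these two graphs. This suggests asking *which constraints allow large single-input controllable networks at all, and whether paths and antiregular graphs are always responsible*. We study this question for all constraints that survive the removal of an agent. They define the hereditary classes, which include threshold graphs, cographs, chain graphs and graphs of bounded degree. To our knowledge, the question has not been considered before.

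The answer involves shrub-depth [10]. A class has bounded shrub-depth if its adjacencies can be described by hierarchies of bounded height with boundedly many kinds of agents. Mählmann [11] proved that every other hereditary class contains arbitrarily large *flipped* half graphs or *flipped* unions of paths. The former are the antiregular graphs of even order and a few close relatives. The latter do not directly give controllable graphs. Three or more flipped paths together always have repeated Laplacian eigenvalues, and a single flipped path can be any graph.

Our main contribution is to find a large single-input controllable induced subgraph in any four long flipped paths, whatever the flip. If the flip fails a parity test, a subgraph with a twofold symmetry has a characteristic polynomial with at most four irreducible factors that we can separate, or splits into two controllable blocks with no common eigenvalue. If it passes every such test, the flip is periodic, and a single path of suitable length has an odd Kalman determinant. We also prove that bounded shrub-depth forces a Laplacian eigenvalue of polynomial multiplicity. Together these results give the dichotomy in Theorem III.8. In particular, a hereditary class with arbitrarily large members controllable by $n^{o(1)}$ inputs also has arbitrarily large members controllable by one input.

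Several ingredients have precedents. Repeated branches in trees of bounded height are a standard tool [10], [12]. Irreducibility as a certificate of controllability appears in Godsil [13], and Eisenstein's criterion is applied to adjacency polynomials in [14]. The special role of paths whose order is a power of two is known from [2].

## II. Preliminaries

All graphs are finite, simple, undirected and unweighted. We write $\mathbb I_n=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $e_i$ for a standard basis vector. For a square matrix $A$, put $D(A)=\operatorname{diag}(A\mathbf 1)$. A graph $G$ with adjacency matrix $A$ has Laplacian matrix $\mathcal L=D(A)-A$, and we consider the system
$$\dot x=-\mathcal Lx+Bu .$$
Each column of the real matrix $B$ is a *controller*. A vertex is *actuated* if its row of $B$ is nonzero. Let $\ell(G)$ be the least number of actuated vertices in a controllable pair $(\mathcal L,B)$, and let $\mu(G)$ be the largest multiplicity of an eigenvalue of $\mathcal L$. We call $G$ *single-input controllable* if $(\mathcal L,b)$ is controllable for some binary vector $b$. It is *controllable from* a vertex $v$ if $b=e_v$ works.

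Over any field, a pair $(M,B)$ with $M$ of order $n$ is called controllable if its Kalman matrix $[\,B\ MB\ \cdots\ M^{n-1}B\,]$ has rank $n$.

**Theorem II.1** (Popov–Belevitch–Hautus test, cf. [15]). *Let $M$ be symmetric. Then $(M,B)$ is controllable if and only if no eigenvector $x$ of $M$, over the algebraic closure of the field, satisfies $B^Tx=0$.*

The test holds over every field, since the null space of the transposed Kalman matrix is the largest $M$-invariant subspace of $\ker B^T$. For real matrices it suffices to consider real eigenvectors. We use three standard consequences of the test and the definition.

- **(P1)** A graph needs at least $\mu(G)$ controllers. In particular, a single-input controllable graph is connected.
- **(P2)** If $(M_1,b_1)$ and $(M_2,b_2)$ are controllable and the symmetric matrices $M_1,M_2$ have no common eigenvalue, then $M_1\oplus M_2$ is controllable by the stacked vector $(b_1,b_2)$.
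- **(P3)** An integer pair $(M,b)$ that is controllable modulo 2 is controllable over $\mathbb R$, since its Kalman determinant is odd.

For $k,h\ge1$, a *$(k,h)$-tree model* of $G$ is a rooted tree whose leaves are the vertices of $G$, all at distance $h$ from the root, together with a coloring of the leaves by $k$ colors. Adjacency of two vertices must depend only on their colors and the height of their lowest common ancestor. A class has *bounded shrub-depth* if, for some fixed $k$ and $h$, all its members have $(k,h)$-tree models [10]. A class is *hereditary* if it is closed under taking induced subgraphs.

The *half graph* $H_t$ has sides $\{a_1,\dots,a_t\}$ and $\{b_1,\dots,b_t\}$, and edges $a_ib_j$ for $i\le j$. A *flipped $H_t$* is obtained by turning any number of its sides into cliques and possibly complementing the adjacency between the sides. Turning exactly one side of $H_t$ into a clique gives the connected antiregular graph on $2t$ vertices. That graph is controllable from either of its two vertices of equal degree [3], [4].

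A *flipped $mP_t$* has vertex set $\mathbb I_m\times\mathbb I_t$ and is specified by a symmetric binary matrix $F$ of order $t$, whose diagonal may be nonzero. Start with the $m$ disjoint paths $(r,1),\dots,(r,t)$. Then complement the adjacency of distinct vertices $(r,i)$ and $(r',j)$ whenever $F_{ij}=1$.

**Theorem II.2** (Mählmann [11, Theorem 1.6]). *A class has bounded shrub-depth if and only if, for some $t$, none of its members contains a flipped $H_t$ or a flipped $tP_t$ as an induced subgraph.*

## III. Main Results

### A. Laplacian Eigenspaces under Bounded Shrub-Depth

We first show that a shallow tree model forces many eigenvectors with disjoint supports, and that many of them share an eigenvalue.

**Theorem III.1.** *For all $k,h\ge1$ there are constants $K,K'$ such that every $n$-vertex graph $G$ with a $(k,h)$-tree model satisfies*
$$\ell(G)\ge\lfloor n/K\rfloor,\qquad \mu(G)\ge n^{1/\gamma}/K',$$
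*where $\gamma=1+k+\dots+k^{h-1}$. If $n\ge K$, then $G$ has a nontrivial automorphism.*

*Proof.* Let $V_y$ be the set of leaves in the subtree of a node $y$. The *type* of $y$ is the isomorphism class of this subtree, as a rooted tree with colored leaves. There are finitely many types of height at most $h$ with fewer than $s$ leaves; call their number $\tau(s)$. A *matched pair* consists of two siblings $y,y'$ of the same type, and its *support* is $V_y\cup V_{y'}$.

Set $K_0=2$ and $K_i=2K_{i-1}(\tau(K_{i-1})+1)$. We claim that below a node of height $i$ with $s$ leaves there are at least $\lfloor s/K_i\rfloor$ matched pairs with disjoint supports, formed by nodes with fewer than $K_i$ leaves each.

The claim is trivial if $s<K_i$, which covers $i=0$. Otherwise put $\tau=\tau(K_{i-1})$. By induction, a child with $s'\ge K_{i-1}$ leaves supplies at least $s'/(2K_{i-1})$ pairs. If the other children have $s''$ leaves in total, there are at least $s''/K_{i-1}$ of them, and all but at most $\tau$ can be paired by type. The total number of pairs is at least
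$$\frac{s}{2K_{i-1}}-\frac\tau2=(\tau+1)\frac{s}{K_i}-\frac\tau2\ge\frac{s}{K_i}.$$
This proves the claim. Put $K=K_h$.

Exchanging the subtrees of a matched pair gives an automorphism $\pi$ of $G$ of order two. The nonzero space $\{x:x\circ\pi=-x\}$ is $\mathcal L$-invariant, and its vectors vanish outside the support of the pair. Thus $\mathcal L$ has $\lfloor n/K\rfloor$ eigenvectors with disjoint supports. By Theorem II.1, each support must contain an actuated vertex. This proves the assertions on $\ell(G)$ and on automorphisms.

On the invariant space of a pair $y,y'$, the Laplacian acts by the matrix
$$M_{uv}=\mathcal L_{uv}-\mathcal L_{u,\pi(v)},\qquad u,v\in V_y .$$
Within the given model, $M$ is determined by the type of $y$ and by the number of neighbors that each $u\in V_y$ has outside $V_y$. For fixed $y$, this number depends only on the color $a$ of $u$. Call it $\beta_a(y)$.

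Let $s_i$ be the largest number of leaves below a node of height $i$, and for $i\ge 1$ let $w$ be a node attaining it. For a color $a$ occurring in $V_w$, define $\beta_a^*$ as the sum of two counts:

- the neighbors outside $V_w$ of a vertex of color $a$ in $V_w$;
- the vertices of $V_w$ whose color the model declares adjacent to $a$ at height $i$.

Suppose $y$ lies in the subtree of a child $w'$ of $w$. Then $\beta_a(y)$ and $\beta_a^*$ count the same vertices outside $V_{w'}$, so $|\beta_a(y)-\beta_a^*|\le s_{i-1}$. The pairs supplied by the claim below $w$ therefore give at most $\tau(K)(3s_{i-1})^k$ different matrices $M$.

Disjoint pairs with the same matrix give independent eigenvectors for the same eigenvalue. Hence
$$\lfloor s_i/K\rfloor\le\mu(G)\,\tau(K)\,(3s_{i-1})^k .$$
With $K'=2K\tau(K)3^k$ this gives $s_i\le K'\mu(G)s_{i-1}^k$. Since $s_0=1$ and $s_h=n$, we obtain $n\le(K'\mu(G))^\gamma$. ∎

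**Example III.1.** For $k=1$ the exponent $1/h$ is sharp. Begin with a list of $q$ one-vertex graphs. Given a list $G_1,\dots,G_q$ of connected graphs with orders in $[s,2s]$, let $G_j'$ be the complement of the disjoint union of $G_1,\dots,G_q$ and second copies of $G_1,\dots,G_j$. The new graphs are connected. Their orders $n_j$ lie in $[s',2s']$ for some $s'\ge qs$, and $n_{j+1}-n_j\ge s$.

Complementing an $m$-vertex graph keeps one zero Laplacian eigenvalue and replaces each remaining eigenvalue $\lambda$ by $m-\lambda$. So the nonzero eigenvalues of $G'_j$ lie in $[n_j-2s,n_j]$, and no number lies in more than three of these intervals. The largest multiplicity in the disjoint union of the list is initially $q$, and it grows by a factor of at most 6 per step. After $h$ steps we have connected graphs with $(1,h)$-tree models, at least $q^h$ vertices, and $\mu\le6^hq$. A real control matrix with $\mu$ columns suffices for them, as one sees by choosing its columns to project onto a spanning set of each eigenspace.

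### B. Controllability of Flipped Half Graphs

Half graphs are chain graphs, whose Laplacian controllability is studied in [6], [7]. We include a direct proof of the fact we need, without claiming it as new.

**Lemma III.2.** *Number the vertices $a_1,b_1,a_2,b_2,\dots,a_t,b_t$ of $H_t$ as $1,\dots,2t$. Then $H_t$ is controllable from vertex $t$.*

*Proof.* Let $(\lambda,x)$ be a real eigenpair with $x_t=0$, and let $d_r$ be the degree of vertex $r$. Put $u_r=(d_r-\lambda)x_r$ and $u_0=u_{2t+1}=0$. Since $u_r$ is the sum of $x$ over the neighbors of $r$,
$$u_{r+1}-u_{r-1}=(-1)^{r+1}x_r,\qquad r\in\mathbb I_{2t}.\tag{1}$$
The reflection $r\mapsto2t+1-r$ is an automorphism. It gives an eigenvector $\tilde x$ for $\lambda$, with $\tilde u_r=u_{2t+1-r}$. Since $\tilde u_rx_r=u_r\tilde x_r$, equation (1) shows that $W_r=\tilde u_ru_{r+1}-u_r\tilde u_{r+1}$ satisfies $W_r=-W_{r-1}$. From $W_0=0$ we get $0=W_t=u_{t+1}^2-u_t^2$. Thus $u_t=u_{t+1}=0$.

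It now suffices to show that any eigenvector with $u_t=u_{t+1}=0$ vanishes on $\mathbb I_t$, since this applies to both $x$ and $\tilde x$. Suppose not, and let $p\le t$ be largest with $x_p\ne0$. Then $u_r=0$ for $p<r\le t+1$. Also $u_p=0$, by assumption if $p=t$ and by (1) at $r=p+1$ otherwise. Hence $\lambda=d_p$. Multiplying (1) by $u_r$ and summing over $r<p$ gives
$$\sum_{r<p}(-1)^{r+1}(d_r-d_p)x_r^2=u_{p-1}u_p-u_0u_1=0 .$$
The degrees $d_1,\dots,d_t$ are $t,1,t-1,2,\dots$, so every coefficient in this sum is positive. Therefore $x_r=0$ for $r<p$. Now (1) at $r=p$ gives $x_p=0$, a contradiction. ∎

**Corollary III.3.** *For $t\ge2$, every flipped $H_{t+1}$ has an induced subgraph on $2t$ vertices that is controllable from one vertex.*

*Proof.* The edges between the sides contain the pattern of $H_t$. Indeed, if they were complemented, delete $a_1$ and $b_{t+1}$ and reverse the order on each side. So the graph contains $H_t$ if neither side is a clique, and the antiregular graph on $2t$ vertices if exactly one side is a clique.

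If both sides are cliques, the same argument applied to the complement gives an induced $\overline{H_t}$, which is connected. Each Laplacian eigenvector of $\overline{H_t}$ is constant or orthogonal to $\mathbf 1$, and is therefore also a Laplacian eigenvector of $H_t$. Lemma III.2 and Theorem II.1 finish the proof. ∎

### C. Design of a Single-Input Controllable Subgraph of Flipped Paths

Fix a flipped $4P_t$ with matrix $F$. For a set $J\subseteq\mathbb I_t$ of consecutive integers, let $F_J$ be the corresponding principal submatrix. Define the following matrix indexed by $J$:
$$P_J=\sum_{i,\,i+1\in J}(1-2F_{i,i+1})(e_i-e_{i+1})(e_i-e_{i+1})^T .$$
It is the Laplacian of a path with weights $\pm1$. The subgraph induced by $\{1\}\times J$ has Laplacian
$$P_J+D(F_J)-F_J .\tag{2}$$
From now on the rows of these matrices are numbered from 1.

Let $G_J$ be the subgraph induced by $\{1,2\}\times J$. For $c\in\mathbb I_t$, let $G_{J,c}$ be induced by these vertices together with $(3,c)$ and $(4,c)$. Each graph has two halves, taken from the odd and the even paths. Its Laplacian is
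$$\begin{bmatrix}P+2D(A)-A&-A\\-A&P+2D(A)-A\end{bmatrix}.$$
Here $P=P_J$ and $A=F_J$ for $G_J$, while for $G_{J,c}$
$$P=P_J\oplus[0],\qquad A=\begin{bmatrix}F_J&f\\f^T&F_{cc}\end{bmatrix},\qquad f=(F_{ic})_{i\in J}.$$
Passing to the sum and difference of the halves turns the Laplacian into $\mathcal L^+\oplus\mathcal L^-$, where
$$\mathcal L^+=P+2D(A)-2A,\qquad\mathcal L^-=P+2D(A).\tag{3}$$
An input $(b',0)$ on the first half becomes $(b',b')$. The benefit of using two halves is that both matrices in (3) are independent of $F$ modulo 2.

**Lemma III.4.** *Let $|J|=N\ge2$, let $E$ be a symmetric integer matrix of order $N$, and put $M=P_J+2E$.*

1. *The pair $(M,e_1)$ is controllable.*
2. *$\det M\equiv2\,\mathbf 1^TE\mathbf 1\pmod4$.*
3. *If $N$ is a power of two, then $\det(\lambda I-M)\equiv\lambda^N\pmod2$. If in addition $\mathbf 1^TE\mathbf 1$ is odd, this polynomial is irreducible over $\mathbb Q$.*

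*Proof.* Modulo 2, $M$ is tridiagonal with ones next to the diagonal. Its Kalman matrix for $e_1$ is then triangular with unit diagonal, and item 1 follows from (P3).

All cofactors of a symmetric matrix with zero row sums are equal. Write $P_J=Z\Sigma Z^T$, where $Z$ is the oriented incidence matrix of the path and $\Sigma$ is diagonal with entries $\pm1$. Deleting the last row of $Z$ leaves a matrix of determinant $\pm1$, so $\operatorname{adj}P_J=\pm\mathbf 1\mathbf 1^T$. Item 2 follows from $\det P_J=0$ and
$$\det M\equiv\det P_J+2\operatorname{tr}\big((\operatorname{adj}P_J)E\big)\pmod4 .$$

For item 3, identify $\mathbb F_2^N$ with the $2N$-periodic sequences satisfying $x_v=x_{1-v}$. Then $M$ acts as $T+T^{-1}$, where $T$ is the shift. Since $N$ is a power of two, $(T+T^{-1})^N=T^N+T^{-N}=0$. So $M$ is nilpotent modulo 2. Item 2 and Eisenstein's criterion give the irreducibility. ∎

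**Theorem III.5.** *Let $|J|=N\ge2$ be a power of two, and let $v=(1,\min J)$.*

1. *If $\operatorname{tr}F_J$ is odd, then $G_J$ is controllable from $v$.*
2. *If $\operatorname{tr}F_J$ is even and $w=\sum_{i\in J}F_{ic}$ is odd, then $G_{J,c}$ is controllable by the binary vector with ones at $v$ and $(3,c)$.*

*Proof.* By symmetry of $F$, we have $\mathbf 1^TD(F_J)\mathbf 1=\mathbf 1^TF_J\mathbf 1\equiv\operatorname{tr}F_J\pmod2$.

In the first case, Lemma III.4 shows that both pairs $(\mathcal L^\pm,e_1)$ are controllable and that $\mathcal L^-$ has an irreducible characteristic polynomial. If $\mathcal L^+$ and $\mathcal L^-$ shared an eigenvalue, their characteristic polynomials would be equal. This is impossible because $\mathcal L^+\mathbf 1=0$ and $N\ge2$. Now apply (P2).

In the second case,
$$\mathcal L^-=M\oplus[\,2(w+F_{cc})\,],\qquad M=P_J+2D(F_J)+2\operatorname{diag}(f).$$
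Since $\mathbf 1^TF_J\mathbf 1+w$ is odd, the characteristic polynomial $\varphi$ of $M$ is irreducible by Lemma III.4.

The matrix $\mathcal L^+$ has zero row sums and is congruent to $P_J\oplus[0]$ modulo 2. So its characteristic polynomial is $\lambda\psi(\lambda)$, with $\psi\equiv\lambda^N\pmod2$. Deleting its last row and column leaves $M-2F_J$. As all its cofactors are equal, Lemma III.4 gives
$$\psi(0)=\pm(N+1)\det(M-2F_J)\equiv2w\equiv2\pmod4 .$$
Thus $\psi$ is also irreducible by Eisenstein's criterion. Moreover,
$$\operatorname{tr}\mathcal L^+-\operatorname{tr}M=2(w-\operatorname{tr}F_J)\ne0,$$
so $\psi\ne\varphi$. Since $w\ge1$, the four monic irreducible polynomials
$$\lambda,\qquad\lambda-2(w+F_{cc}),\qquad\varphi,\qquad\psi$$
are distinct. The blocks $\mathcal L^+$, $M$ and $[\,2(w+F_{cc})\,]$ therefore have pairwise disjoint spectra.

The input on the first half is $b'=e_1+e_{N+1}$. It controls $M$ by Lemma III.4, and it controls the scalar block. Consider the monic polynomial $g$ of least degree with $g(\mathcal L^+)b'=0$. It is rational and divides $\lambda\psi$. It does not divide $\lambda$, since $\ker\mathcal L^+$ is spanned by $\mathbf 1$ and $b'$ is not constant. It does not divide $\psi$, since
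$$\mathbf 1^T\psi(\mathcal L^+)b'=2\psi(0)\ne0 .$$
Hence $g=\lambda\psi$ has degree $N+1$, and $(\mathcal L^+,b')$ is controllable. The result follows from (P2). ∎

**Example III.2.** Let $t=4$, $J=\mathbb I_4$ and $c=2$. Put $F_{1j}=F_{j1}=1$ for $j=2,3,4$, and let all other entries vanish. Then $\operatorname{tr}F_J=0$ and $w=1$. The graph $G_{J,c}$ has 10 vertices and 18 edges. Its Laplacian characteristic polynomial is $\lambda(\lambda-2)\varphi\psi$, where
$$\varphi=\lambda^4-16\lambda^3+86\lambda^2-180\lambda+122,$$
$$\psi=\lambda^4-18\lambda^3+106\lambda^2-244\lambda+190 .$$
Both quartics satisfy Eisenstein's criterion at 2. One controller attached to $(1,1)$ and $(3,2)$ controls the graph.

The flips not covered by Theorem III.5 will turn out to be periodic. For these, one path is enough.

**Lemma III.6.** *For $q\ge3$, put*
$$n(q)=8q\prod_{d=1}^{4q}(2^d-1).$$
*Suppose that $t=n(q)$ and that $F_{i+q,j}=F_{ij}$ whenever both entries exist. Then the subgraph induced by $\{1\}\times\mathbb I_t$ is controllable from $(1,1)$.*

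The proof is given in the Appendix.

**Theorem III.7.** *Let $N\ge4$ be a power of two and let $t=n(N)$. Every flipped $4P_t$ has an induced subgraph on at least $2N$ vertices that is controllable by a binary vector with at most two ones.*

*Proof.* Suppose that $\sum_{i\in J}F_{ic}$ is odd for some $c$ and some set $J$ of $N$ consecutive indices. Then one of the two cases of Theorem III.5 applies.

Otherwise all these sums are even. Comparing $J=\{i,\dots,i+N-1\}$ with $J=\{i+1,\dots,i+N\}$ gives $F_{i+N,c}=F_{ic}$ for all $c$ and all $i\le t-N$. Lemma III.6 then applies with $q=N$. ∎

### D. Controllability of Hereditary Classes

We can now answer the question posed in the Introduction.

**Theorem III.8.** *Let $\mathcal C$ be a hereditary class of graphs.*

1. *If $\mathcal C$ has unbounded shrub-depth, it contains arbitrarily large connected graphs that are controllable by a binary vector with at most two ones.*
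2. *If $\mathcal C$ has bounded shrub-depth, there are $\varepsilon,\delta>0$ with the following property. For every $n$-vertex member of $\mathcal C$, each real matrix $B$ making $(\mathcal L,B)$ controllable has at least $\varepsilon n^\delta$ columns and at least $\varepsilon n$ nonzero rows.*

*In particular, $\mathcal C$ contains arbitrarily large single-input controllable graphs if and only if it has unbounded shrub-depth.*

*Proof.* For item 1, let $N\ge4$ be a power of two and put $t=n(N)$. By Theorem II.2 and heredity, $\mathcal C$ contains a flipped $H_t$ or a flipped $4P_t$. Corollary III.3 or Theorem III.7 gives a member of $\mathcal C$ with at least $2N$ vertices and the required input. It is connected by (P1).

Item 2 follows from Theorem III.1 and (P1), since $\ell(G)\ge\max\{1,\lfloor n/K\rfloor\}\ge n/(2K)$. ∎

Example III.1 shows that $\delta$ must depend on the class. The theorem also has a consequence for individual graphs.

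**Corollary III.9.** *For every $N$ there are $\eta>0$ and $n_0$ with the following property. Let $G$ have $n\ge n_0$ vertices, and suppose that $\mu(G)\le n^\eta$, or $\ell(G)\le\eta n$, or $G$ has no nontrivial automorphism. Then $G$ has a single-input controllable induced subgraph on at least $N$ vertices.*

*Proof.* The graphs with no such subgraph form a hereditary class. By Theorem III.8 it has bounded shrub-depth, so Theorem III.1 applies to all its members with the same $K,K',\gamma$. For $\eta<\min\{1/K,1/\gamma\}$, every sufficiently large member violates all three hypotheses. ∎

**Remark III.1.** Mählmann [11] shows that $tP_t$ can be replaced by $3P_t$ in Theorem II.2, and leaves the case $2P_t$ open. That case follows from the arguments above. By (3) and item 1 of Lemma III.4, no Laplacian eigenvector of a flipped $2P_t$ vanishes at both $(1,1)$ and $(2,1)$. Thus $\ell\le2$, and Theorem III.1 gives $2t<3K$ if the graph has a $(k,h)$-tree model. Tree models pass to induced subgraphs, so a class of bounded shrub-depth excludes all flipped $2P_t$ for large $t$. Conversely, excluding all flipped $2P_t$ excludes all flipped $tP_t$ when $t\ge2$.

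## IV. Conclusion

A hereditary class contains arbitrarily large single-input controllable graphs exactly when it has unbounded shrub-depth. Such graphs can then be found inside flipped antiregular graphs or flipped unions of paths, so the two reference designs of [4] account for every case. In all other hereditary classes, the number of controllers grows at least polynomially and the number of actuated vertices grows linearly.

Two questions remain. The second attachment point is used only in item 2 of Theorem III.5, and we do not know whether one attachment point always suffices in Theorem III.8. We also do not know the best exponent in Theorem III.1 when $k\ge2$.

## Appendix: Proof of Lemma III.6

Write $n=n(q)=8q\rho$, where $\rho=\prod_{d=1}^{4q}(2^d-1)$. We work over the algebraic closure of $\mathbb F_2$. By Theorem II.1 and (P3), it suffices to show that every eigenvector of the matrix (2), with $J=\mathbb I_n$, has a nonzero first entry.

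Let $C$ and $C_0$ be the adjacency matrices of the cycles on $\mathbb I_n$ and $\mathbb I_q$. Let $U$ be the $n\times q$ matrix with $U_{vi}=1$ if $v\equiv i\pmod q$ and $U_{vi}=0$ otherwise. Let $F_0$ be the leading $q\times q$ block of $F$. Since $F$ is symmetric and periodic, and $n/q$ is even,
$$F=UF_0U^T,\qquad CU=UC_0,\qquad U^TU=0,\qquad F\mathbf 1=0 .$$
With $z=e_1+e_n$, the matrix (2) becomes
$$\mathcal L=C+zz^T+UF_0U^T .$$
Let $(\lambda,x)$ be an eigenpair. Choose $\zeta\ne0$ with $\lambda=\zeta+\zeta^{-1}$. The multiplicative order of $\zeta$ is odd.

*Step 1: $\zeta^n=1$.* Suppose not. With $T$ the cyclic shift,
$$C+\lambda I=T^{-1}(T+\zeta I)(T+\zeta^{-1}I)$$
is invertible. Since $U$ is injective and $CU=UC_0$, the matrix $C_0+\lambda I$ is invertible too. Their inverses $R$ and $R_0$ are symmetric circulant matrices, with $RU=UR_0$ and $U^TR=R_0U^T$.

Put $\theta=z^Tx$ and $z_0=U^Tz$. The eigenvalue equation reads
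$$x=\theta Rz+UR_0F_0U^Tx .$$
Multiplying by $U^T$ gives $U^Tx=\theta R_0z_0$, and hence
$$x=\theta\,(Rz+UR_0F_0R_0z_0).$$
In particular $\theta\ne0$. Also $z^TRz=R_{11}+R_{nn}+2R_{1n}=0$. Multiplying the last display by $z^T$ therefore gives $z_0^TR_0F_0R_0z_0=1$. So $\lambda$ is a root of
$$\det(C_0+XI)^2+z_0^T\operatorname{adj}(C_0+XI)\,F_0\,\operatorname{adj}(C_0+XI)\,z_0 .$$
This is a monic polynomial of degree $2q$ in $\mathbb F_2[X]$. Consequently $\zeta$ has degree $d\le4q$ over $\mathbb F_2$, and its order divides $2^d-1$. Thus $\zeta^\rho=1$, contradicting $\zeta^n\ne1$.

*Step 2: $x_1\ne0$.* Put $y=Fx$, which has period $q$. With $x_0=x_1$ and $x_{n+1}=x_n$, the eigenvalue equation is
$$x_{v-1}+\lambda x_v+x_{v+1}=y_v,\qquad v\in\mathbb I_n .\tag{4}$$
Extend $y$ periodically to $\mathbb Z$, and extend $x$ by the recurrence (4). If $T$ now denotes the shift on two-sided sequences, then
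$$(T^q+1)(T+\zeta)(T+\zeta^{-1})\,x=0 .$$
By Step 1 the odd order of $\zeta$ divides $8q\rho$, so it divides $q\rho$. Each of the three factors above therefore divides $T^{q\rho}+1$. Their product divides $(T^{q\rho}+1)^4=T^{n/2}+1$.

Hence $x$ has period $n/2$, which is a multiple of $q$. The two halves of $\mathbb I_n$ contribute equally to $U^Tx$, so $U^Tx=0$ and $y=0$. If $x_1=0$, then $x_0=0$ as well, and (4) forces $x=0$. This contradiction completes the proof. ∎
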